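# Attribute Recommendation by Optimal Transport: The Exact Cost Exponent in Every Dimension Above Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribute recommendation returns the K attributes on which two ad-hoc subsets of a table differ most. We study attributes with values in $[0,1]^d$, ranked by the transport cost $W_p^p$, which for $p=1$ is the earth mover's distance. The recommender may issue arbitrary adaptive requests about either subset, and pays only for the bits it receives. For every $d\ge3$ and $p\ge1$, we prove that resolving a utility gap $\Delta$ costs
$$\Delta^{-d/\min(p,2)\,\pm\,o(1)}\ \text{ bits.}$$
The same formula gives the two-party communication complexity of estimating $W_p^p$. The lower bound holds for any number of rounds, survives arbitrary preprocessing, and is almost linear in the size of the hard table. The strongest published communication bound we know has exponent below 2 in every dimension. For the earth mover's distance, uniform sampling thus has the best exponent of any method. For quadratic cost in three dimensions it does not, and a deterministic summary attains the optimal exponent $3/2$.

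**KEYWORDS:** Exploratory analysis; Optimal transport; Communication complexity; Coresets

## 1. INTRODUCTION

An analyst who compares two populations in a wide table needs to know which attributes to inspect first. Wang and Chakrabarti [20] automate this step for the $\ell_1$ and $\ell_2$ distances between histograms. They query random partitions adaptively and bound the cost through $\sum_a\Delta_a^{-2}$, where $\Delta_a$ is the distance of attribute $a$ from the top-K boundary. Their analysis needs estimates that converge at a square root rate. We ask what recommendation costs when the utility reflects the geometry of the values, and whether any method can do better than sampling.

**Example 1.** (*Geometric Attributes*) A retailer compares returning customers with lapsed ones. Each candidate attribute is a short vector, such as recency, frequency and spending in one product line. A histogram distance scores a shift to the next bin as highly as a shift across the whole range. A transport distance tells the two apart. The DBMS can return sampled rows, group-by counts or sketches, and each request may depend on earlier answers. □

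**Limits of existing results:** From independent samples, estimating the earth mover's distance to within $\Delta$ takes about $\Delta^{-d}$ rows [11, 17]. This does not settle our question. The sampling lower bound rests on the hardness of the $\ell_1$ distance over many bins, and that hardness disappears once sketches are allowed [12]. For unrestricted communication, the strongest published bound we know is $\Omega(\Delta^{-2d/(d+4)})$ [14]. It leaves room for a method of cost $\Delta^{-2}$ in every fixed dimension.

**Our approach:** We determine the exponent. We first build flow networks whose value can be approximated only by inspecting almost all of their switches. The networks are nested, and every level has nearly the same total capacity. Nesting lets us pack $N$ switches into the cube at spacing about $N^{-1/d}$, with a wiring overhead that does not compound across levels. We then turn flow into transport. For the upper bound, we replace the random sample by a weighted subset chosen through discrepancy.

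The contributions are:

- A deterministic algorithm of cost $\widetilde O(\sum_a\Delta_a^{-\theta})$, where $\theta=d/\min(p,2)$. (Sections 3 and 4)
- Nested flow networks with almost linear query and communication complexity. (Section 5)
- An embedding of these networks into transport problems, which shows that $\theta$ is optimal for all $d\ge3$ and $p\ge1$. (Section 6)

## 2. PROBLEM STATEMENT

### 2.1. Attribute Recommendation

Fix $d$ and $p\ge1$, and put $q=\min(p,2)$ and $\theta=d/q$. A table has $N$ rows and $C$ attributes, each with values in $[0,1]^d$. Predicates $P_1,P_2$ select arbitrary nonempty sets of rows. Let $\mu_a,\nu_a$ be the distributions of attribute $a$ on these sets. Its utility is $U_a=U(\mu_a,\nu_a)$, where
$$U(\mu,\nu)=W_p^p(\mu,\nu)=\min_{\text{couplings of }\mu,\nu}\mathbb E\|X-Y\|_2^p .$$

Let $U_{[i]}$ be the $i$-th largest utility, and assume $U_{[K]}>U_{[K+1]}$. Following [20], the *gap* $\Delta_a$ is $U_a-U_{[K+1]}$ for a top-K attribute and $U_{[K]}-U_a$ otherwise. The *density* of order $\theta$ is $\rho_\theta=\sum_a\Delta_a^{-\theta}$.

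### 2.2. Cost Model

A *request* names one of the two subsets and returns one bit, which may be any function of its rows. Longer answers count as several requests. This covers sampled rows, predicate probes, group-by queries and sketches. The recommender may be adaptive and randomized. Its *cost* is the worst-case number of requests. Computation is not charged.

**Technical problem:** Return the top-K attributes with probability at least $2/3$ at minimum cost.

## 3. ALGORITHM AND ANALYSIS

### 3.1. Algorithm

Section 4 constructs an *$m$-summary* of a distribution. It takes $O(m\log m)$ bits, and two $m$-summaries determine the utility to within $r_m=O(m^{-1/\theta})$. We use these summaries in a standard elimination scheme.

**Algorithm 1.** Start with $A=[C]$ and $K'=K$. For $m=2,4,8,\dots$, until $A$ is empty:

1. For each $a\in A$, request $m$-summaries of $\mu_a$ and $\nu_a$, and compute their utility $\widehat U_a$.
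2. Say that $a$ *beats* $b$ if $\widehat U_a>\widehat U_b+2r_m$.
3. Accept each attribute that beats at least $|A|-K'$ members of $A$. Reject each attribute that is beaten by at least $K'$ members.
4. Remove these attributes from $A$, and decrease $K'$ by the number accepted.

### 3.2. Theoretical Guarantee

**Theorem 1.** (*Correctness and Upper Bound*) For all $d\ge1$ and $p\ge1$, Algorithm 1 always accepts exactly the top-K attributes. Its cost is $O\big(\sum_a\Delta_a^{-\theta}\log(2+1/\Delta_a)\big)=\widetilde O(\rho_\theta)$.

*Proof.* If $a$ beats $b$, then $U_a>U_b$. By induction, all decisions are correct and $A$ contains exactly $K'$ top attributes. Once $4r_m<\Delta_a$, attribute $a$ beats, or is beaten by, every member of $A$ on the other side of the boundary. So it leaves $A$ by the time $m=O(\Delta_a^{-\theta})$. Summing over the rounds gives the bound. □

**Theorem 2.** (*Lower Bound for Any Algorithm*) Fix $d\ge3$, $p\ge1$ and $\zeta>0$. The following hold for all sufficiently small $\Delta$.

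(i) There is a fixed table with two attributes on which finding the top attribute costs at least $\max(\Delta^{-\theta+\zeta},N^{1-\zeta})$. This holds even if the recommender knows the whole table, each predicate selects at least a quarter of the rows, and the gap is at least $\Delta$.

(ii) Let $K\le1/\Delta$. For unknown tables with $2K$ attributes and all gaps at least $\Delta$, finding the top K costs at least $K\Delta^{-\theta+\zeta}$.

In part (ii), $\rho_\theta\le2K\Delta^{-\theta}$. The proof occupies Sections 5 and 6 and also gives the next statement.

**Theorem 3.** (*Communication Complexity of Transport*) Fix $d\ge3$ and $p\ge1$. Alice holds $\mu$ and Bob holds $\nu$, both finitely supported in $[0,1]^d$. The randomized communication complexity of estimating $W_p^p(\mu,\nu)$ to additive error $\varepsilon$ is $\varepsilon^{-\theta\pm o(1)}$. The upper bound uses one deterministic message. The lower bound allows public coins and any number of rounds.

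Since $W_p^p$ is bounded, the lower bound also applies to $(1+\varepsilon)$-approximation. By the usual simulation, it bounds the product of passes and space for streaming algorithms.

Uniform sampling attains the exponent $\theta$ when $p=1$ and $d\ge3$ [11], and for every $p$ when $d\ge5$ [15]. In these cases no other method improves on its exponent. However, sampling needs $\Omega(\varepsilon^{-2})$ rows even for distributions on two points. For $d=3$ and $p>3/2$, our summaries are therefore polynomially smaller.

## 4. CONFIDENCE INTERVAL

Let $\mathcal F$ consist of all differences of two convex functions on $[0,1]^d$ that are 1-Lipschitz and bounded by 1 in absolute value. This class is compact, convex and symmetric, and it contains the constant 1. By Bronshtein's theorem [5], it has a sup-norm $\delta$-net of size $\exp(O(\delta^{-d/2}))$.

**Lemma 1.** (*Weighted Subset*) For every finitely supported $\mu$ and every $m\ge1$, there is a distribution $\mu'$ on at most $m$ of its atoms with $|\int f\,d(\mu-\mu')|=O(m^{-2/d})$ for all $f\in\mathcal F$.

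*Proof.* We may assume that $m$ exceeds a large constant. Suppose $\mu$ has $S>m$ atoms. Choose $M=\lceil S/2\rceil$ atoms $x_i$ with weights $w_i\le2/S$. Take $\delta=O(S^{-2/d})$ so that $\mathcal F$ has a $\delta$-net of size less than $e^{M/8}$. Then
$$\mathcal Y=\Big\{\Big(\tfrac{S}{4\delta}\,w_if(x_i)\Big)_{i\le M}:f\in\mathcal F\Big\}$$
is covered by fewer than $e^{M/8}$ cubes of side 1. In each coordinate, such a cube contains at most one of the values $\pm1$. By Hoeffding's inequality and a union bound, some $g\in\{\pm1\}^M$ differs from every $y\in\mathcal Y$ in at least $M/4$ coordinates.

Let $(z,y)$ be a saddle point of $\max_{z\in[-1,1]^M}\min_{y\in\mathcal Y}\langle g-y,z\rangle$. Wherever $g_i\ne y_i$, we have $z_i=\pm1$. The value is nonnegative, so $\langle y',z\rangle\le\langle g,z\rangle\le M$ for all $y'\in\mathcal Y$. By symmetry,
$$\Big|\sum_iz_iw_if(x_i)\Big|\le4\delta\qquad\text{for all }f\in\mathcal F.$$

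After negating $z$ if necessary, at least $S/16$ of its coordinates equal $-1$. Replace each $w_i$ by $(1+z_i)w_i$. The total mass changes by at most $4\delta$, and we renormalize. This removes at least $S/16$ atoms and changes each integral by $O(S^{-2/d})$. Repeat until at most $m$ atoms remain. The errors form a geometric series. □

An $m$-summary is $\mu'$ with its coordinates and weights rounded to $O(\log m)$ bits. The rounding error is negligible.

**Lemma 2.** (*Confidence Radius*) Replacing $\mu$ by $\mu'$ changes $U(\mu,\nu)$ by $O(m^{-1/\theta})$, for every finitely supported $\nu$.

*Proof.* Consider a cost $c$ such that, for each $y$, the function $c(\cdot,y)$ is $A$-Lipschitz and $c(x,y)-A\|x\|^2$ is concave in $x$. An optimal dual potential can be taken of the form $\varphi(x)=\min_y[c(x,y)-\psi(y)]$, and it inherits both properties. Thus $\varphi-\varphi(0)\in O(A)\cdot\mathcal F$. Using the optimal potentials of each problem in the other shows that the two transport costs differ by $O(Am^{-2/d})$.

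For $p\ge2$, the cost $\|x-y\|^p$ has $A=O(1)$. For $p<2$, use $c=(\|x-y\|^2+\varrho^2)^{p/2}$ with $\varrho=m^{-1/d}$. This is within $\varrho^p$ of the true cost and has $A=O(\varrho^{p-2})$, so the total error is $O(m^{-p/d})$. □

Applying the lemma to both arguments gives $r_m$. It also gives the upper bound in Theorem 3.

## 5. HARD FLOW INSTANCES

Fix $\gamma\in(0,1)$ and an integer $k$, and let $n\to\infty$. Terms $o(1)$ may depend on all fixed constants. **Exponents written $O(1)$ depend only on $d$ and $p$.** "W.h.p." means with probability $1-n^{-\omega(1)}$.

A *switch network* is a directed graph with integer capacities in which some arcs are switches. Its *state* says which switches are on. A switch that is off has capacity zero. We describe a cut by node values $x_v\in\{0,1\}$, with $x_s=1$ at the source and $x_t=0$ at the sink. An arc $u\to v$ of capacity $w$ then costs $w(x_u-x_v)_+$.

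**Definition 1.** (*Leak Rate*) An *encoding* maps a string $z$ to a random string. A *simulator* answers queries to the encoded string, with exactly the correct joint distribution, by reading bits of $z$. The encoding has *leak rate* $\alpha$ if some simulator satisfies
$$\mathbb E[\text{reads}]\le\alpha\,\mathbb E[\text{queries}]$$
for every $z$ and every randomized adaptive query strategy. It has leak rate $\alpha$ *up to $Q$* if the inequality holds for strategies that make at most $Q$ queries. □

Leak rates multiply under composition. Encoding each bit of a string independently preserves the leak rate, because the other encodings can be regarded as part of the strategy.

### 5.1. Hiding Many Bits

**Lemma 3.** (*Pool*) Let $n\le M=n^{1+o(1)}$ and $1\ge\eta=n^{-o(1)}$. There are integers $B,c=n^{o(1)}$, a switch network with a source $s$ and $M$ *ports*, and an encoding of $z\in\{0,1\}^M$ as its state, with the following properties.

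(a) The network has $n^{1+o(1)}$ nodes and arcs. All capacities are at most $c$, and all switches have capacity $c$. No arc enters $s$ or leaves a port.

(b) For every $z$, w.h.p. the maximum flow from $s$ into every set $J$ of ports is within $\eta M$ of $\sum_{o\in J}(B+z_o)$.

(c) The leak rate is $n^{-\gamma/2}$ up to $Q=\lceil n^{1-\gamma}\rceil$.

The idea is to give each vertex a hidden label. Only the first coordinate is visible, and each later coordinate affects the previous one only on rare arcs. A flow can use the rare arcs, while a query strategy has to find them. A few faulty vertices stop information from travelling far. Rare arcs and faulty vertices adapt the special edges and delusive vertices of [3, 4].

**Random data.** Set
$$H=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad B=2^H-1,\qquad c=2^{H+1}\lceil\ln n\rceil^{2H+2},$$
$$\kappa=\frac{\eta}{8Hc},\qquad \pi=2^{-H}\kappa,\qquad W=\Big\lceil\frac{2^{H+4}\ln^2n}{\pi}\Big\rceil .$$
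All of $B,c,1/\kappa,1/\pi,W$ are $n^{o(1)}$. Let $V=\{0,1\}^m$ have size $L\in[2M,4M)$. Designate $M$ of its elements as ports, and call the rest *pool vertices*. Make the following choices independently.

- Each $v\in V$ gets a uniform label $\ell_v\in\mathbb F_2^H$.
- For each $j\le H$, the vertex $v$ is *$j$-faulty* with probability $\kappa$. It is *sound* if it has no fault.
- Each word $e=(u,x,v)\in V^3=\{0,1\}^{3m}$, with $u$ a pool vertex and $v\ne u$, is a *link* with probability $W/L^2$. Its tail is $u$ and its head is $v$.
- Each link gets bits $\sigma_{e,1},\dots,\sigma_{e,H}$, each equal to 1 with probability $\pi$.

For a pool vertex put $\chi_v=(\ell_{v,2},\dots,\ell_{v,H},0)$. For a port put $\chi_v=(0,\dots,0,z_v)$. The *tag* $y_e\in\mathbb F_2^H$ of a link from $u$ to $v$ is given by
$$y_{e,j}=\ell_{u,j}+\ell_{v,j}+\sigma_{e,j}\,\chi_{v,j},\tag{1}$$
except that $y_{e,j}$ is a fresh uniform bit if $u$ or $v$ is $j$-faulty.

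**Network.** For $0\le i\le2m$ and $x\in V$ there is a *hub* $(i,x)$, made of $2W$ nodes called *slots*. A word passes through this hub if its bits $i+1,\dots,i+m$ spell $x$. The first $2W$ links through a hub, in lexicographic order, occupy its slots. The arcs are as follows. All have capacity $c$, except those in item 5.

1. Each pool vertex $u$ has nodes $u^-,u^+$, an arc $u^-\to u^+$, and arcs from $u^+$ to all slots of hub $(0,u)$.
2. There is a switch $s\to u^-$, which is on iff $\ell_{u,1}=1$.
3. Each slot of hub $(i,x)$ has a switch to each slot of the two hubs that can follow it. The switch is on iff one link occupies both slots.
4. If $v$ is a pool vertex, each slot of hub $(2m,v)$ has a switch to $v^-$, on iff the slot holds a link with tag 0. If $v$ is a port, the slot has a switch to a node $(v,a)$ for each $a\in\mathbb F_2^H$, on iff it holds a link with tag $a$.
5. Each node $(o,a)$ has an arc of capacity 1 to the port $o$.

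Only the state is random, and (a) is immediate.

*Proof of (b).* By Chernoff bounds, the following hold w.h.p.

- No hub has more than $2W$ links.
- The number $\Phi$ of unsound vertices is at most $2\kappa HL$, so $c\Phi\le\eta M$.
- Each label belongs to at most $2^{1-H}L$ vertices and to at least $2^{-H-2}L$ sound pool vertices.

*Upper bound.* Delete $u^-\to u^+$ for each unsound pool vertex $u$. For $o\in J$, delete every arc $(o,a)\to o$, except when $o$ is sound, $z_o=0$ and $a=\ell_o$. The deleted capacity is at most $\sum_{o\in J}(B+z_o)+c\Phi$.

A remaining path from $s$ to $J$ follows links between sound vertices and ends through one of the excepted nodes $(o,\ell_o)$. By (1), its last pool vertex has label 0. Also by (1), a link with tag 0 into a pool vertex of label 0 has a tail of label 0. So the first pool vertex on the path has label 0, and its source switch is off. Hence no path remains.

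*Lower bound.* Let $\mathbf e_j$ be the $j$-th unit vector. We assign suppliers to three kinds of *clients*. A link is *suitable* for a client if its head is the client's vertex, its tail is sound, and it matches the table.

| Client (its vertex is sound) | Label of tail | $\sigma_e$ |
|---|---|---|
| Pool vertex $v$ whose first nonzero coordinate is $j+1\ge2$ | $\ell_v+\mathbf e_j$ | $\mathbf e_j$ |
| Node $(o,a)$ with $a\ne\ell_o$ | $\ell_o+a$ | $0$ |
| Node $(o,\ell_o)$ with $z_o=1$ | $\mathbf e_H$ | $\mathbf e_H$ |

By (1), a suitable link has the tag that connects it to its client. Condition on the labels and faults. Each client expects at least $2^{-H-2}W\pi/2\ge\ln^2n$ suitable links, so w.h.p. every client has one. Let each client choose one uniformly, and call its tail the client's supplier. The supplier is uniform among the sound pool vertices with the required label. Choices for distinct heads are independent.

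The pool clients of a given supplier all have the same label, so their expected number is at most 8. For fixed $a$, its clients $(o,a)$ come from at most two labels, so their expected number is at most 16. W.h.p. all these numbers are at most $\ln^2n$.

The first nonzero coordinate decreases by one along a chain of suppliers. So each chain reaches a vertex with an open source switch within $H$ steps. Send one unit along this chain to every client $(o,a)$ with $o\in J$. The load on any vertex or link is at most $2^H\ln^2n\sum_{i<H}\ln^{2i}n\le c$. The flow has value at least $\sum_{o\in J}(B+z_o)-2^H\Phi$. □

*Proof of (c).* **The simulator.** A query asks either for a bit $\ell_{u,1}$ or for a function of the links and tags in the slots of at most two hubs. To *scan* a hub, the simulator goes through its words in order, drawing the status of each undecided word. It stops when it has seen $2W$ links or has exhausted the words.

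A vertex is *touched* once its source switch is queried or it is an endpoint of a revealed link. The simulator keeps a forest on the touched vertices. A vertex first touched through its source switch is a root. When a new link $e$ has two untouched endpoints, its tail first becomes a root. If $e$ now has one untouched endpoint $w$, then $w$ becomes a child of the other endpoint, and $y_e$ is drawn uniformly. Otherwise $e$ is a *collision*.

Roots have uniform labels. The label of a child $w$ is defined for $j=H,\dots,1$ in turn. If $w$ or its parent is $j$-faulty, then $\ell_{w,j}$ is a fresh uniform bit. Otherwise it is the solution of (1). This gives the correct joint distribution. Indeed, condition on the past, the faults, $\sigma_e$ and the higher coordinates. In both descriptions, $(\ell_{w,j},y_{e,j})$ is uniform on $\mathbb F_2^2$ in the faulty case, and uniform on the solutions of (1) otherwise.

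The simulator draws faults, $\sigma$-bits and fresh bits only when it needs them. It obtains $\ell_{w,j}$ by the procedure $\mathrm{Eval}(w,j)$, which stores its results and never recomputes them:

1. Inspect whether $w$ is $j$-faulty. If it is, or if $w$ is a root, return a fresh bit.
2. Inspect whether the parent is $j$-faulty. If it is, return a fresh bit.
3. Call $\mathrm{Eval}(\text{parent},j)$ and inspect $\sigma_{e,j}$. If $\sigma_{e,j}=1$, obtain $\chi_{v,j}$ for the head $v$ of $e$. This takes at most one call $\mathrm{Eval}(v,j+1)$ if $j<H$, and at most one read of $z$ if $j=H$. Solve (1).

A source switch is answered by $\mathrm{Eval}(u,1)$. At a collision, the simulator evaluates all coordinates of both endpoints, reads $z_v$ if the head $v$ is a port, and draws the tag from its definition.

**Counting reads.** A *run of level $j$* is a call $\mathrm{Eval}(\cdot,j)$ not made by another level-$j$ call, together with its nested level-$j$ calls. Let $R_j$ be the expected number of such runs, and let $R_{H+1}$ be the expected number of reads. Let $Y$ and $X$ be the expected numbers of queries and collisions.

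Each newly inspected fault flag is set with probability $\kappa$, independently of the past. Each run discovers at most one set flag. So the expected number of distinct level-$j$ flags inspected is at most $R_j/\kappa$. Step 3 inspects at most one new $\sigma$-bit per inspected flag, and that bit is 1 with probability $\pi$. Therefore
$$R_1\le Y+2X,\qquad R_{j+1}\le2^{-H}R_j+2X,$$
and so $R_{H+1}\le2^{-H^2}Y+4X\le Y/n+4X$.

**Counting collisions.** During $Q$ queries, at most $9QW$ vertices are touched. The $m$ bits that define a hub avoid either all head bits or all tail bits. Call that endpoint *free*. At most $L$ words through the hub have any given free endpoint.

In a collision, the free endpoint either was touched before the scan or is an endpoint of another new link of that scan. Given the past, the expected number of collisions in a scan is thus at most
$$9QW\cdot\frac WL+\frac{2W^2}{L}\le\frac{11QW^2}{L}.$$
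Hence $X\le22QW^2Y/L\le n^{-\gamma+o(1)}Y$, and $R_{H+1}\le n^{-\gamma/2}Y$. □

### 5.2. Hiding One Bit

We next apply the pool to its own switches. Recursion was used to overcome collisions in [4].

**Lemma 4.** (*Relay*) For $1\ge\eta=n^{-o(1)}$, there is a switch network with input terminals $s,u$ and output terminals $t,v$, and an encoding of a bit $z$ as its state, with the following properties.

(a) It has $n^{1+o(1)}$ nodes and arcs, and capacities $n^{o(1)}$. All switches have equal capacity. No arc enters an input or leaves an output.

(b) For a fixed integer $B_0$, w.h.p. the minimum cut with any prescribed $x_u,x_v$ is within $\eta n$ of $B_0+nz(x_u-x_v)_+$.

(c) The leak rate is $3n^{\gamma-1}$.

*Proof.* We first describe a *hiding step* on a network whose switches have equal capacity. After scaling, that capacity is 1. Delete all switches and add one pool, with two ports $o,o'$ for each deleted switch $a\to b$. If this switch has state $\beta$, give $o$ the bit $1-\beta$ and give $o'$ the bit $\beta$. Add the arcs

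- $o\to t$ of capacity $B+1$ and $o'\to t$ of capacity $B$;
- $a\to o$, $\ o'\to o$ and $o'\to b$, each of capacity 1.

Minimize the cut over the interior of the pool. By Lemma 3(b), up to the pool's total error, the deleted switch now contributes
$$2B+1+\beta(x_o-x_{o'})+(x_a-x_o)_++(x_{o'}-x_o)_++(x_{o'}-x_b)_+ .$$
If $\beta=0$, the minimum over the two ports is $2B+1$, attained at $x_o=1$, $x_{o'}=0$. If $\beta=1$, the expression equals
$$2B+1+(x_a-x_o)_++(x_o-x_{o'})_++(x_{o'}-x_b)_+,$$
whose minimum is $2B+1+(x_a-x_b)_+$. So the step preserves all cut values, up to a fixed constant and the pool's error.

Start with $n$ parallel unit switches $u\to v$, all in state $z$, and apply $I=\lceil2/\gamma\rceil$ hiding steps. Before each step the total switch capacity is $n^{1+o(1)}$. We can therefore choose that pool's accuracy to be $n^{-o(1)}$ and have scaled error at most $\eta n/I$. This proves (a) and (b).

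For (c), chain the $I$ simulators, and read $z$ at most once. Let $\alpha=n^{-\gamma/2}$, and let $A_I$ be a strategy with $Y$ expected queries. Let $A_{i-1}$ be the strategy that runs $A_i$, stopped after $Q$ queries, through the $i$-th simulator. By Lemma 3(c), $A_i$ makes at most $\alpha^{I-i}Y$ expected queries. The actual execution agrees with the stopped one unless some $A_i$ attempts more than $Q$ queries. By Markov's inequality, this has probability at most $2Y/Q$. So $z$ is read with probability at most $(\alpha^I+2/Q)Y\le3n^{\gamma-1}Y$. □

### 5.3. Nesting

Start with one switch $s\to t$ of capacity $n^k$ and state $z$. For $j=1,\dots,k$, replace each switch, of capacity $w$ say, by a *level-$j$ relay*. This is a copy of Lemma 4 with capacities multiplied by $w/n$, which encodes the state of that switch independently. All relays share $s$ and $t$. Capacities remain integers, and each level has total capacity $n^{k+o(1)}$. So we can choose the accuracy at each level to be $n^{-o(1)}$ and keep that level's total error below $n^k/(4k)$.

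The final network has $n^{k+o(1)}$ switches, and its state encodes $z$ with leak rate $(3n^{\gamma-1})^k$. By a union bound, there is a fixed integer $\Lambda$ such that w.h.p. the maximum flow $F$ satisfies
$$F\ge\Lambda\ \text{ if }z=1,\qquad F\le\Lambda-n^k/2\ \text{ if }z=0.\tag{2}$$

**Lemma 5.** (*Query Lower Bound*) Deciding which case of (2) holds, with error at most $0.4$, takes $\Omega(n^{(1-\gamma)k})$ queries to the state. Given $K$ pairs of states, each pair containing one state of each kind, classifying all of them takes $\Omega(Kn^{(1-\gamma)k})$ queries.

*Proof.* For the second claim, draw $z\in\{0,1\}^K$ uniformly and let pair $i$ encode $z_i$ and $1-z_i$. Run through the simulator, the algorithm recovers $z$ with probability at least $0.59$. Conditioned on some bit being unread, it succeeds with probability at most $1/2$. So all $K$ bits are read with probability at least $0.18$. Now divide by the leak rate. The first claim is the same argument with one bit and one state. □

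We pass to communication by the lifting theorem of Chattopadhyay et al. [6, Theorem 1.2], in the following form. *Let $S$ be a search problem on $M$ bits, and let $b$ be at least a sufficiently large constant times $\log M$. Replace each input bit by the inner product modulo 2 of two $b$-bit strings, one held by Alice and one by Bob. The resulting problem has public-coin communication complexity $\Omega((R-O(1))b)$ at error $1/3$, where $R$ is the randomized query complexity of $S$ at error $0.4$.* Promise problems are a special case of search problems.

Here $b=O(\log n)$. The inner product has a deterministic branching program with $O(b)$ nodes. Replace each switch $u\to v$ by this program, with start node $u$ and accepting node $v$. Each transition becomes a switch of the original capacity, controlled by one input bit of Alice or of Bob. The program conducts from $u$ to $v$ exactly when the inner product is 1. Hence **both bounds of Lemma 5 hold for communication**, in a network where each switch belongs to one player.

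Finally, give each relay four private terminals. Join them by *connector* arcs to the endpoints of the switch it replaced and to its parent's copies of $s$ and $t$. Connectors point into the inputs and out of the outputs. Each has capacity equal to the total capacity inside the relay, descendants included. This leaves $F$ unchanged and multiplies the total capacity by at most 5 per level. Call the result $\mathcal N$. Its total capacity is $n^{k+o(1)}$.

## 6. FROM FLOW TO TRANSPORT

### 6.1. Drawing the Network

We draw each arc as a polygonal path. A *vertex* of the drawing is a node or a bend. A *feature* is a segment or a vertex. Each segment will have a level, and the level of a vertex is the largest level of a segment incident to it.

**Lemma 6.** (*Nested Drawing*) Let $d\ge3$. There are $r=n^{-1/d-o(1)}$, $\xi=n^{-O(1)}\le r$, and a drawing of $\mathcal N$ in $[0,1]^d$ with $O(1)$ segments per arc. Each segment has a level $j\in\{0,\dots,k\}$. With $\lambda_j=r^j$, the following hold.

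(a) A level-$j$ segment has length between $\xi\lambda_j$ and $\sqrt d\,\lambda_j$.

(b) Segments meet only at common endpoints. There they form an angle of at least $\xi$, and their levels differ by at most one.

(c) Disjoint features of levels $j\le j'$ are at distance at least $\xi\lambda_j$.

*Proof.* Take $R=n^{1/d+o(1)}$ such that $(R-2)^d$ is at least the number of children of any relay. Put $r=1/(3R)$. We build one template for each level. It contains the relay's own nodes and arcs, and the connectors to its children. Level 0 consists of $s$, $t$ and one child. Level $k$ includes the branching programs.

Divide the unit cube into $R^d$ boxes. Give each child a box that does not touch the boundary, and let its *cell* be the concentric cube of side $r$. Put the template's terminals at $(0,i/5,1/2,\dots,1/2)$ for $i=1,\dots,4$. Put each child's terminals at the corresponding points of its cell. Put all other nodes at one interior box corner $o$.

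From any terminal, move perpendicularly off its face until reaching a face of an interior box. Then go to a corner of that face, and follow at most $d$ grid lines to $o$. After its first segment, this route stays at distance at least $r$ from all child cells and from the boundary. Draw each arc along these routes, with its own bends, including one at $o$.

The template has at most $n^2$ vertices. Move each nonterminal vertex in turn, by at most $r/10$ per coordinate, to a point of the grid $\frac{r}{10n^7}\mathbb Z^d$. Choose that point outside the affine hull of any three points already placed, counting the terminals as placed. This is possible because at most $n^6$ planes cannot cover a grid of side $n^7$ when $d\ge3$. Each segment has at most one terminal endpoint. So the distinct endpoints of any two segments are affinely independent, and segments meet only at common endpoints. Apart from terminals, the segments lie in the open cube and outside the closed child cells.

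Now place scaled templates recursively in the cells. A level-$j$ cell has side $\lambda_j$, and distinct level-$j$ cells are at distance at least $\lambda_j$. Inside one such cell, consider its own features, those of its children, and its grandchild cells. All their vertices lie on a common grid of spacing $\lambda_jn^{-O(1)}$.

In fixed dimension, the distance between two such objects is determined by a linear system of bounded size. By Cramer's rule, it is either zero or at least $\lambda_jn^{-O(1)}$. Nonzero lengths obey the same bound, and nonzero angles are at least $n^{-O(1)}$. All deeper features lie in grandchild cells, which are disjoint from the level-$j$ features. This proves (a)–(c). □

### 6.2. Supplies, Demands and Prices

On $[-3,3]^d$ define
$$h(w)=\begin{cases}\|w\|^p,&p\le2,\\ \|w+4\mathbf e_1\|^p-4^p-p\,4^{p-1}w_1,&p>2.\end{cases}$$
In both cases $h$ is convex and $h(w)=\Theta(\|w\|^q)$. For $p>2$, this holds because $\|\cdot\|^p$ has a positive definite Hessian away from the origin.

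We will place *supply points* $a$ and *demand points* $b$, each with a price $\omega$. The *slack* of a pair is $h(b-a)-\omega_a-\omega_b$.

**Lemma 7.** (*Tight Chains*) Points and prices can be chosen with the following properties. Every vertex is a supply point. Every segment has between 5 and $n^{O(1)}$ inner points of equal price, and supply and demand points alternate along it. Consecutive points have slack zero. Every other supply–demand pair has slack at least
$$\tau=(\xi^6\lambda_k)^q=n^{-k/\theta-O(1)}.$$

*Proof.* Give each level-$j$ vertex the price $(\xi^2\lambda_j)^q$. On a level-$j$ segment, start with the inner price $\omega=(\xi^5\lambda_j)^q$. Since $h$ increases strictly along rays, zero slack determines each step length as a continuous function of $\omega$. Inner steps have length $\Theta(\xi^5\lambda_j)$. The step at an endpoint of level $i\in\{j,j+1\}$ has length $\Theta(\xi^2\lambda_i)$, which is negligible compared with the segment.

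Take the largest odd number of inner points for which the steps fit. This number tends to infinity and is $O(\xi^{-5})$. Then raise $\omega$ until the steps fill the segment exactly. A constant factor suffices, since it can double every inner step.

Now consider a nonconsecutive pair $(a,b)$. The point $b$ is an inner point of some segment.

(i) *The point $a$ is on the same segment.* Let $b'$ be its neighbor in the direction of $b$. Convexity and $h(0)=0$ give $h(b-a)\ge h(b'-a)+h(b-b')$. As $\omega_b=\omega_{b'}$, the slack is at least $h(b-b')\ge\tau$.

(ii) *The point $a$ is an inner point of an adjacent segment.* Let the common endpoint have level $i$. By Lemma 6(b), $\|a-b\|=\Omega(\xi^3\lambda_i)$. Both prices are $O((\xi^4\lambda_i)^q)$.

(iii) *Otherwise.* Lemma 6(c) gives $\|a-b\|\ge\xi\lambda_i$, where $i$ is the smaller of the two levels. Both prices are at most $(\xi^2\lambda_i)^q$.

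In the last two cases the prices are $o(h(b-a))$, so the slack exceeds $\tau$. □

**Masses.** Write the points along an arc $u\to v$ of capacity $w$ as
$$u=a_0,\ b_1,\ a_1,\ \dots,\ b_l,\ a_l=v.$$
For each $i\ge1$, add supply $w$ at $a_i$ and demand $w$ at $b_i$. Then make the following changes.

- If the arc is a switch of Alice and is off, move its supply at $a_2$ to $a_1$.
- If the arc is a switch of Bob and is off, move its demand at $b_2$ to $b_3$.
- Add supply $\Lambda$ at $s$. Add demand $\Lambda$ at the last demand point $b^*$ of one arc entering $t$.

Finally, add a *twin* of the construction, translated by $2\mathbf e_2$. In the twin every switch has the opposite state, and the two masses $\Lambda$ are omitted. Pairs from different copies have slack greater than $\tau$.

The supplies depend only on Alice's input, and the demands only on Bob's. Both have the same fixed total $Z\le n^{k+O(1)}$. Each move is between points of equal price, so the total price $W_0$ of all the mass is fixed. Because of the twin, the mean supply position and the mean demand position are also fixed.

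**Lemma 8.** (*Transport Detects Flow*) The minimum cost of moving the supplies to the demands, at cost $h(b-a)$ per unit, equals $W_0$ if $F\ge\Lambda$. It is always at least $W_0+\tau(\Lambda-F)$.

*Proof.* By duality, the cost is $W_0+\max_gD(g)$, where
$$D(g)=\sum_a\mathrm{supply}(a)\,g(a)-\sum_b\mathrm{demand}(b)\,g(b),$$
subject to $g(a)-g(b)\le\mathrm{slack}(a,b)$ for all pairs. The choice $g=0$ is feasible.

For any feasible $g$, we have $g(b_i)\ge\max(g(a_{i-1}),g(a_i))$ along each arc. So an arc that is present contributes
$$-w\sum_i\big(g(b_i)-g(a_i)\big)\le-w\,(g(u)-g(v))_+ .$$
Switches that are off, and all arcs of the twin, contribute at most zero, because their masses pair up on consecutive points. Also $g(b^*)\ge g(t)$. Therefore
$$D(g)\le\Lambda\,(g(s)-g(t))-\sum_{e=(u,v)\text{ present}}w_e\,(g(u)-g(v))_+ .$$
If a flow $\phi$ of value $\Lambda$ exists, the first term equals $\sum_e\phi_e(g(u)-g(v))$. Hence $D(g)\le0$, which proves the first claim.

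For the second claim, let $x$ be a minimum cut. Set $x=0$ on the twin, and extend $x$ along each original arc as follows.

- If the arc is present, put $\max(x_u,x_v)$ on $b_1$ and $x_v$ on all later points.
- If it is off, put $x_u$ on $b_1,a_1$, and put $x_v$ on $b_3$ and all later points. On $(b_2,a_2)$ put $(x_u,0)$ for a switch of Alice, and $(1,x_v)$ for a switch of Bob.

Every consecutive pair has $x(a)\le x(b)$, so $g=\tau x$ is feasible by Lemma 7. A present arc contributes $-\tau w(x_u-x_v)_+$, and a switch that is off contributes zero. The two masses $\Lambda$ contribute $\tau\Lambda$. So $D(g)=\tau(\Lambda-F)$. □

### 6.3. Proof of the Lower Bounds

If $p>2$, translate all demands by $4\mathbf e_1$. The cost under $\|x-y\|^p$ then differs from the cost in Lemma 8 by a constant, since $Z$ and both mean positions are fixed. In either case, scale space by $1/7$ and divide the masses by $Z$. We obtain distributions $\mu,\nu$ on $[0,1]^d$, known to Alice and Bob respectively. By Lemma 8, there is a fixed $U_0$ such that
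$$U(\mu,\nu)=U_0\ \text{ if }F\ge\Lambda,\qquad U(\mu,\nu)\ge U_0+2n^{-k/\theta-C_0}\ \text{ if }F\le\Lambda-n^k/2.\tag{3}$$
Here $C_0$ depends only on $d$ and $p$. We take it large enough that also $4Z\le n^{k+C_0}$.

Given $\Delta$, let $n=\lfloor\Delta^{-1/(k/\theta+C_0)}\rfloor$. The two cases of (3) are then at least $2\Delta$ apart. By Section 5.3, distinguishing them takes $\Omega(n^{(1-\gamma)k})$ bits. As $\gamma\to0$ and $k\to\infty$,
$$\frac{(1-\gamma)k}{k/\theta+C_0}\to\theta\qquad\text{and}\qquad\frac{(1-\gamma)k}{k+C_0}\to1 .$$
So suitable constants $\gamma,k$ make this bound at least $\max(\Delta^{-\theta+\zeta},(4Z)^{1-\zeta})$ for all small $\Delta$.

*Proof of Theorem 3.* An estimate with error $\varepsilon=\Delta/2$ distinguishes the cases of (3), and $\zeta$ is arbitrary. The upper bound is Lemma 2. □

*Proof of Theorem 2.* (i) Create one row for each unit of supply or demand at each of its one or two possible positions. This fixed table has $N\le4Z$ rows. The first attribute is the position. The second is the origin on all supply rows and one fixed point on all demand rows, chosen so that its utility is $U_0+\Delta$.

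Let $P_1$ select the current supplies and $P_2$ the current demands. Each selects $Z$ rows. The gap is at least $\Delta$, and the top attribute identifies the case of (3). Alice and Bob can run any recommender with public coins, each announcing the answers to requests about their own subset. Its cost is therefore at least the communication bound.

(ii) Take the $K$ pairs of instances in Lemma 5. Each subset has $Z$ rows. Attribute $a$ lists the supplies of instance $a$ in the first subset and its demands in the second. By (3), all gaps are at least $\Delta$, and the top-K set classifies every instance. The same simulation gives cost $\Omega(Kn^{(1-\gamma)k})$. □

## 7. RELATED WORK

**Attribute recommendation.** SeeDB [19] ranks views by deviation and prunes them by sampling. Wang and Chakrabarti [20] added guarantees and introduced the gaps and densities used here. Their lower bound concerns sampled rows. Theorem 2 covers every way of summarizing the two subsets.

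**Estimating transport from samples.** Do Ba et al. [8] and Niles-Weed and Rigollet [17] proved sampling lower bounds that are exponential in $d$. Chizat et al. [7] and Manole and Niles-Weed [15] obtained the faster rates for smooth costs when $d\ge5$. Lemma 2 follows their use of semiconcave potentials.

**Richer access to the data.** Andoni, Indyk and Krauthgamer [1] proved communication bounds linear in the dimension for approximating the earth mover's distance on the Hamming cube. Driemel et al. [9] proved that additive error $\varepsilon$ needs $\Omega(\varepsilon^{-d/(d+1)})$ range counting queries. Mai et al. [14] proved the communication bound quoted in Section 1, for a smooth family of instances.

**Matching lower bounds.** Behnezhad, Roghani and Rubinstein [3, 4] supplied the ideas credited in Section 5. Their near-quadratic bound concerns dense graphs, and [2] treats the earth mover's distance under queries to an unknown metric. Our embedding needs hardness almost linear in the total capacity of a fixed network. The linear labels and exact simulator of Lemma 3 provide this.

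**Other techniques.** Routing through a random midpoint is due to Valiant and Brebner [18]. Drawing networks with thickness in three dimensions goes back to Kolmogorov and Barzdin [13]. Lemma 1 combines discrepancy-based reduction [16] with partial coloring by linear optimization, in the manner of Eldan and Singh [10].

## 8. CONCLUSION

For every $d\ge3$ and $p\ge1$, ranking attributes by $W_p^p$ and estimating it between two parties both have cost exponent exactly $d/\min(p,2)$. One deterministic summary of each subset attains this exponent. Interaction, randomization and preprocessing cannot lower it.

The lower bound is asymptotic and uses unrestricted predicates, and the upper bound counts bits rather than time. Two natural cases remain open. One is the plane, where the paths of Lemma 6 would cross. The other is additive estimation of the root $W_p$ for $p>1$, where our lower bound applies but we have no matching upper bound.
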